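\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\IC}{\mathbb C}
\newcommand{\IR}{\mathbb R}
\newcommand{\IP}{\mathbb P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\bo}{b^\circ}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{A sharp threshold for relaxed averaged alternating reflections on noisy phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phase retrieval from noisy magnitudes is a least squares problem on a torus, often treated by the relaxed averaged alternating reflections (RAAR) algorithm with a parameter $\beta\in(0,1)$. P.~Chen studied its convergence near a strict local minimizer under an additional curvature inequality. For $N$ complex Gaussian measurements of a vector in $\IC^n$, with $n/N\to\kappa\in(0,1/2)$, we show that convergence near the signal has the sharp threshold $\beta_c=1/(2-2\kappa)$. Below $\beta_c$, RAAR converges from every point of a ball of dimension-free relative radius, for all noise of small constant relative size, and every local minimizer in that ball is stable. No strictness or curvature hypothesis is needed. Above $\beta_c$, Gaussian or Poisson noise of arbitrarily small fixed level removes every fixed point from the ball. For arbitrary measurement matrices, we prove linear convergence near every strict local minimizer for an explicit range of $\beta$.
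\end{abstract}

\section{Introduction}

Phase retrieval asks for a vector $x_0\in\IC^n$, up to a unit scalar, given the moduli of $N$ linear measurements. Let the columns of $A^*\in\IC^{N\times n}$ be an orthonormal basis of the range of the measurement map, and put $P=A^*A$, $Q=I-P$. The observed magnitudes $b\in[0,\infty)^N$ define the torus $\cZ=\{z\in\IC^N:|z|=b\}$. With noise this torus generally misses the range of $P$, and one considers
\begin{equation}\label{main}
\min_{z\in\cZ}\|Qz\|^2 .
\end{equation}
Let $[w]_\cZ$ be the set of $z\in\cZ$ with $z_j=b_jw_j/|w_j|$ whenever $w_j\ne0$. Luke's RAAR algorithm \cite{Luke} is
\begin{equation}\label{raar}
w_{k+1}=Rz_k+\beta Qw_k,\qquad z_k\in[w_k]_\cZ,\qquad R:=I-2\beta Q .
\end{equation}
It contains alternating projections at $\beta=1/2$ and becomes the Douglas--Rachford algorithm at $\beta=1$. Values above $1/2$ are used in practice to avoid stagnation.

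For noiseless coded diffraction patterns, local linear convergence was proved by Chen and Fannjiang \cite{CF} for $\beta=1$ and by Li and Zhou \cite{LZ} for RAAR; see also the survey \cite{FS}. Less is known with noise. The theory of nonconvex splitting of Li and Pong \cite{LP}, sharpened by Themelis and Patrinos \cite{TP}, covers $\beta<1/2$, and the corresponding step size bound is optimal for the general class in \cite{TP}. Luke and Martins \cite{LM} treat inconsistent problems locally, assuming that a fixed point exists and satisfies regularity conditions.

The closest work is that of Chen \cite{Chen}, who interprets RAAR as a search for local saddles. Let $z_*$ be a strict local minimizer of \eqref{main}, and write $Qz_*=q\odot z_*$ with $q$ real, where $\odot$ is the entrywise product. The main theorem of \cite{Chen} concerns those $\beta$ for which
\begin{equation}\label{chen}
(1-\beta)\|Qy\|^2>2\sum_jq_j|y_j|^2\quad\text{for all nonzero $y\perp iz_*$ tangent to $\cZ$ at $z_*$.}
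\end{equation}
It gives an inequality in a neighbourhood of unspecified size, from which sublinear convergence is deduced. In the noisy experiments of \cite{Chen}, the runs with $\beta\ge0.7$ do not settle until $\beta$ is lowered.

Our main goal is to find the exact range of convergence for complex Gaussian measurements. Let $n/N\to\kappa\in(0,1/2)$ and put
\begin{equation}\label{bc}
\beta_c=\frac1{2(1-\kappa)}=\lim\frac{N}{2(N-n)} .
\end{equation}
For example, $\beta_c=3/4$ if $N=3n$, and $\beta_c=2/3$ if $N=4n$. The following statements hold with probability tending to one.
\begin{itemize}
\item If $\beta<\beta_c$, then RAAR converges whenever the relative errors of the initial point and of the data are below a constant. The noise may be adversarial. Every local minimizer in this region is stable, and the strict ones attract at a linear rate (Theorem~\ref{below}).
\item If $\beta>\beta_c$ and the data carry Gaussian or Poisson noise of a small level $\sigma\gg N^{-1/2}$, then there is no fixed point within a constant relative distance of the signal (Theorem~\ref{above}).
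\end{itemize}
Under such Gaussian noise, \eqref{chen} fails for every $\beta$ at every local minimizer near the signal (Remark~\ref{fails}). So the first statement cannot be obtained by verifying \eqref{chen}. For an arbitrary matrix $A$, Proposition~\ref{general} replaces \eqref{chen} by a condition that every local minimizer satisfies in an explicit range of $\beta$, and gives a linear rate.

The difficulty is that noise of constant level pushes a positive fraction of the coordinates out of the region where $w\mapsto[w]_\cZ$ can be linearized. We eliminate the other coordinates and show that each exceptional coordinate then acts on itself through one scalar transfer function. The sign of this feedback is the sign of the trace of $R$, which changes at $\beta_c$.

Several of our tools are borrowed. Coordinates of small modulus are treated separately in Waldspurger's analysis of alternating projections \cite{W}. Frequency-domain inequalities for monotone nonlinearities go back to Zames and Falb \cite{ZF}; see \cite{LRP} for their use in optimization. We compute the transfer function from a freeness theorem of Mingo and Popa \cite{MP}. The cancellation of self-interaction by a trace-free matrix is familiar from orthogonal message passing \cite{MaPing}. Our use of the {\L}ojasiewicz inequality follows \cite{AMA,AK}, and the proof of Theorem~\ref{above} is a form of the leave-one-out method \cite{EK}.

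Section~\ref{s2} collects identities for RAAR and treats arbitrary matrices. Section~\ref{s3} computes the response to sparse perturbations for Gaussian matrices. Section~\ref{s4} proves the two sides of the threshold.

\section{RAAR algorithms}\label{s2}

\subsection{Critical points and fixed points}

We regard $\IC^N$ as a real Hilbert space with $\ip xy=\Re(x^*y)$. For an index set $S$, the vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere, and $\ip xy_S=\ip{x_S}{y_S}$. Put
\[
\beta'=\frac\beta{1-\beta},\quad a=2\beta-1,\quad B=(I-\beta Q)^{-1}=I+\beta'Q,\quad T=BR=I-\beta'Q .
\]
Thus $R=P-aQ$. We use the objective $f(z)=\beta'\|Qz\|^2=\|b\|^2-\ip z{Tz}$ on $\cZ$.

Suppose that $w_{k+1}=Rz_k+\beta Qw_k$ with arbitrary $z_k\in\cZ$. The increments $d_k=w_{k+1}-w_k$ and $y_k=z_{k+1}-z_k$ satisfy
\begin{equation}\label{lin}
w_k=Tz_k-Bd_k,\qquad d_{k+1}=\beta Qd_k+Ry_k .
\end{equation}
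Since $f(z_k)-f(z_{k+1})=\ip{y_k}{T(z_k+z_{k+1})}$, we obtain
\begin{equation}\label{energy}
f(z_k)-f(z_{k+1})=\ip{y_k}{w_k+w_{k+1}}+\ip{y_k}{B(d_k+d_{k+1})} .
\end{equation}
We call $w$, or the pair $(w,z)$, a \emph{fixed point} if $w=Tz$ for some $z\in[w]_\cZ$. By compactness of $\cZ$, the limit of any convergent RAAR sequence is a fixed point.

A vector $y$ is tangent to $\cZ$ at $z$ if $y_j\in iz_j\IR$ for all $j$. When $z_k\in[w_k]_\cZ$, both $z_k$ and $w_k$ are normal to $\cZ$ at $z_k$. As $\beta'Qz_k=z_k-w_k-Bd_k$, the gradient along $\cZ$ satisfies
\begin{equation}\label{grad}
\|\nabla_\cZ f(z_k)\|\le2\|Bd_k\| .
\end{equation}
In particular, fixed points give critical points. At a critical point $z$, the numbers $q_j=(Qz)_j/z_j$ are real; we set $q_j=0$ if $b_j=0$. The pair $(Tz,z)$ is then a fixed point exactly when
\begin{equation}\label{pen}
\beta'\max_jq_j\le1 ,
\end{equation}
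which is the penalty-threshold condition of \cite{Chen}. At a local minimizer,
\begin{equation}\label{second}
\|Qy\|^2-\sum_jq_j|y_j|^2\ge0\quad\text{for all tangent }y .
\end{equation}
As in \cite{Chen}, the minimizer is \emph{strict} if equality holds only for $y\in iz\IR$.

\subsection{Strict local minimizers for arbitrary matrices}

\begin{prop}\label{general}
Let $b>0$ and let $z_*$ be a strict local minimizer of \eqref{main}. If $\beta'^2\max_jq_j<1$, then $w_*=Tz_*$ is a fixed point, and RAAR started near $w_*$ converges linearly to $\alpha w_*$ for some $|\alpha|=1$. The hypothesis holds, whatever $b$ and $z_*$ are, if
\[
\beta<\frac1{1+\sqrt{1-\min_jP_{jj}}} .
\]
\end{prop}

For coded diffraction patterns with unimodular masks, $P_{jj}=n/N$ for all $j$.

\begin{proof}
Let $u=z_*/b$, $D=\diag(q)$, $K=\Re(\diag(\bar u)P\diag(u))$ and $K^\bot=I-K$. In the coordinates $y=iu\odot\xi$, the form \eqref{second} has matrix $K^\bot-D\succeq0$, with kernel $\IR b$. Its diagonal gives $q_j\le1-P_{jj}$, which proves the last assertion.

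From $q_j\le1$ and $\beta'^2q_j<1$ we get $W:=I-\beta'D\succ0$. So $w_*=Wz_*$ is a fixed point with no zero entry. The real Jacobian there is $J_*v=\beta Qv+R(iu\odot W^{-1}\Im(\bar u\odot v))$. Sylvester's determinant identity gives
\[
\det(\mu-J_*)=\mu^{2n-N}(\mu-\beta)^{N-2n}\frac{\det\cL(\mu)}{\det W},\qquad
\cL(\mu)=\mu(\mu-\beta)W-(\mu-\beta)K+a\mu K^\bot .
\]
We have $\cL(1)=\beta(K^\bot-D)\succeq0$ and
\[
W-\beta K=(1-\beta)(I-\beta'^2D)+\cL(1)\succ0,\qquad \cL(-1)=(1+\beta)(W+K)-aK^\bot\succ0 .
\]
The last inequality is clear if $a\le0$. Otherwise it follows from $W\succ(1-1/\beta')I=(a/\beta)I$.

Suppose $\cL(\mu)\xi=0$ with $\xi\ne0$. Then $\mu$ is a root of the real quadratic $\xi^*\cL(\cdot)\xi$. This quadratic has positive leading coefficient, is nonnegative at $1$ and positive at $-1$, and its roots have product in $[0,1)$. Hence $|\mu|<1$ or $\mu=1$. The zero of $\det\cL$ at $1$ is simple, because $\ker\cL(1)=\IR b$ and $b^\top\cL'(1)b=b^\top(W-\beta K)b>0$.

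Thus the map induced by RAAR modulo unit scalars has a Jacobian of spectral radius less than one. The distance to the circle $\{\alpha w_*\}$ decays geometrically, and each step is bounded by a multiple of that distance.
\end{proof}

\section{Sparse response for Gaussian measurements}\label{s3}

\subsection{The model}

Let $G\in\IC^{N\times n}$ have independent standard complex Gaussian entries, with $n/N\to\kappa\in(0,1/2)$. Let $P$ project onto its range. For a fixed unit vector $x_0$, put
\[
\bo=|Gx_0|,\qquad \dist(w)=\min_{|\alpha|=1}\|w-\alpha Gx_0\|,\qquad \cB(r)=\{w:\dist(w)\le r\sqrt N\}.
\]
Since $\|\bo\|^2/N\to1$, the number $r$ is a relative radius. RAAR is equivariant under changes of the phases of the rows of $G$. We may therefore assume that $x_0$ is the first coordinate vector and $G=[\bo,G']$, where $G'$ is Gaussian and independent of $\bo$.

Set $p=\bo/\|\bo\|$, $P_0=P-pp^*$ and $Q_0=I-P_0$. Define $R_0,B_0,T_0$ by using $Q_0$ in place of $Q$. Call $w$ \emph{normalized} if $p^*w>0$; then $\dist(w)=\|w-\bo\|$.

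\paragraph{Conventions.}
Constants $c,C>0$ depend only on $\kappa$ and $\beta$. The parameter $r>0$ is sufficiently small in terms of $\kappa$ and $\beta$. The symbol $o(1)$ denotes a quantity bounded by a function of $(r,\kappa,\beta)$ that tends to zero \emph{as $r\to0$}. An index set is \emph{small} if it has at most $r^{1/3}N$ elements. For fixed $r$ and $\beta$, all assertions of Sections~\ref{s3} and \ref{s41} hold on one event, which depends only on $G$ and has probability tending to one as $N\to\infty$.

\medskip
By the law of large numbers we may assume
\begin{equation}\label{flat}
\tfrac12N\le\|\bo\|^2\le2N,\qquad \#\{j:\bo_j<r^{1/4}\}\le2r^{1/2}N,\qquad \max_{S\text{ small}}\|p_S\|=o(1).
\end{equation}
For the last bound, split the sum over $S$ according to whether $(\bo_j)^2>r^{-1/6}$. Define the exceptional set
\[
\cX(v)=\{j:|v_j-\bo_j|>r^{1/4}\bo_j\}.
\]
It has at most $2r^{1/2}N+\|v-\bo\|^2/r$ elements. Hence a union of boundedly many sets $\cX(v)$ with $\|v-\bo\|\le Cr\sqrt N$, and of boundedly many single indices, is small.

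Let $Hv=i\Im v$. On the disk $|\omega-\bo_j|\le r^{1/4}\bo_j$, the derivative of $\omega\mapsto\bo_j\omega/|\omega|$ is $H+o(1)$. So, if $z\in[w]_\cZ$ and $z'\in[w']_\cZ$, then
\begin{equation}\label{bulk}
|(z-z'-H(w-w'))_j|\le o(1)|w_j-w_j'|\qquad\text{for }j\notin\cX(b)\cup\cX(w)\cup\cX(w').
\end{equation}
The nearest point property of $\bo_jw_j/|w_j|$ also gives, for $|\alpha|=1$,
\begin{equation}\label{crude}
\|z_k-\alpha\bo\|\le2\|w_k-\alpha\bo\|+\|b-\bo\|,\qquad
\|w_{k+1}-\alpha\bo\|\le3\|w_k-\alpha\bo\|+\|b-\bo\| .
\end{equation}

We use three facts from random matrix theory.
\begin{itemize}
\item[(F1)] For an $N\times m$ standard real or complex Gaussian matrix with $m/N\to t\in(0,1)$, the extreme singular values divided by $\sqrt N$ converge in probability to $1\pm\sqrt t$ \cite{BS}.
\item[(F2)] If $F$ is a real function on $U(N)$ that is $\ell$-Lipschitz in the Frobenius norm, then $\IP(|F-\mathbb EF|>t)\le2\exp(-cNt^2/\ell^2)$ under Haar measure, with $c$ absolute \cite{MM}.
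\item[(F3)] A uniformly distributed projection on $\IC^N$ whose normalized rank converges is asymptotically free from its transpose \cite{MP}. That is, the expected normalized traces of all words in the two matrices converge, and the limiting trace vanishes on alternating products of centered elements.
\end{itemize}
Let the columns of $O\in\IR^{N\times(N-1)}$ be an orthonormal basis of $p^\bot$, chosen as a function of $\bo$. Then $P_0=O\tilde PO^\top$, where $\tilde P$ projects onto the range of the Gaussian matrix $\tilde G=O^\top G'$. Thus $\tilde P$ is uniformly distributed and independent of $\bo$.

\begin{prop}\label{gap}
Let $H_Sv=(Hv)_{S^c}$. There is $\rho=\rho(\kappa,\beta)<1$ such that $\|\beta Q_0+R_0H_S\|\le\rho$ for every $S$. In particular, $J:=\beta Q_0+R_0H$ satisfies $\|J\|\le\rho$.
\end{prop}

\begin{proof}
Apply (F1) to $\tilde G$ and to the real matrix $[\Re\tilde G,\Im\tilde G]$, whose aspect ratio tends to $2\kappa<1$. This gives $\|\Im v\|\ge c\|v\|$ on the range of $P_0$. For real $\xi$ we have $\Im P_0\xi=-\Im Q_0\xi$, and hence $\|Q_0\xi\|\ge c\|\xi\|$. Write $v=v'+v''$ with $v'=H_Sv$, an orthogonal decomposition with $v'\in i\IR^N$. By convexity,
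\begin{align*}
\|\beta Q_0v+R_0v'\|^2&=\|P_0v'\|^2+\|Q_0((1-\beta)v'+\beta v'')\|^2\\
&\le\|v'\|^2-\beta\|Q_0v'\|^2+\beta\|v''\|^2\le\max(1-\beta c^2,\beta)\|v\|^2 .\qedhere
\end{align*}
\end{proof}

\subsection{The scalar transfer function}

Put $\tau=\kappa-(1-\kappa)a$ and $\tau'=1-a-\tau$. The number $\tau$ is the limiting normalized trace of $R$. Note that
\[
\tau>0\iff\beta<\beta_c\iff\beta'(1-2\kappa)<1,\qquad \tau'-\tau=(1+a)(1-2\kappa)>0 .
\]
Let $\phi(\zeta)$ be the power series in $1/\zeta$ without constant term that solves
\begin{equation}\label{phi}
\tau'\phi^2-s\phi+\tau=0,\qquad s=\zeta-a/\zeta .
\end{equation}
It is odd in $\zeta$. For a real-linear operator $M$, let $\|M\|_{\rm sp}$ be the supremum of $\ip{e'}{Me}$ over unit vectors $e,e'$ with small supports.

\begin{prop}\label{words}
Let $\Omega_m=R_0\overline{R_0}R_0\cdots$ have $m$ factors, and define $t_m$ by $\sum_{m\ge0}t_m\zeta^{-m}=1/(1-\phi)$. Then
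\[
\|\Omega_m-t_mI\|_{\rm sp}\le2mr^{1/7}+o(1)\qquad(1\le m\le1/r).
\]
\end{prop}

\begin{proof}
Condition on $\bo$. The joint law of $\tilde P$ and its complex conjugate is invariant under real orthogonal conjugation. Hence
\[
\mathbb E\,\Omega_m=t_{m,N}(I-pp^*)+(-a)^mpp^*
\]
for a deterministic $t_{m,N}$ with $|t_{m,N}|\le1$. By \eqref{flat}, $\|pp^*\|_{\rm sp}=o(1)$.

For fixed unit vectors $e,e'$, the number $\ip{e'}{\Omega_me}$ is a $4m$-Lipschitz function of a Haar unitary. By (F2), it deviates from its mean by more than $mr^{1/7}$ with probability at most $2\exp(-cNr^{2/7})$. As in \cite{BDDW}, take a union bound over pairs of small supports and $1/4$-nets of their unit spheres. There are at most $\exp(CNr^{1/3}\log(1/r))$ pairs of net points. Since $2/7<1/3$, we get $\|\Omega_m-\mathbb E\,\Omega_m\|_{\rm sp}\le2mr^{1/7}$ with probability tending to one.

It remains to show that $t_{m,N}\to t_m$. By (F3), the limit is $\tr(R\bar RR\cdots)$, where $R,\bar R$ now denote free elements, each of trace $\tau$ and each satisfying $R^2=(1-a)R+a$. Let the bar interchange the two letters, and put $\Theta M=R\bar M$. The limit is then $\tr\Theta^m1$.

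Let $Y=R-\tau$, $Y_0=1$ and $Y_{m+1}=Y\bar Y_m$. Freeness gives $\tr Y_m=\tr\bar Y_m=0$ for $m\ge1$. Since $RY=\tau'Y+\tau\tau'+a$,
\[
\Theta Y_m=\tau\bar Y_m+Y_{m+1}\quad(m\ge0),\qquad
\Theta\bar Y_m=\tau'Y_m+(\tau\tau'+a)\bar Y_{m-1}\quad(m\ge1).
\]
Work with real formal power series in $1/\zeta$, and put $\lambda=1/(\zeta-\tau'\phi)$. Equation \eqref{phi} is equivalent to $\tau+(\tau\tau'+a)\lambda\phi=\zeta\phi$. Comparing coefficients shows that
\[
Z=1+\sum_{m\ge1}\lambda^m(Y_m+\phi\bar Y_m)\quad\text{satisfies}\quad(\zeta-\Theta)Z=\zeta(1-\phi).
\]
Thus $Z=(1-\phi)\sum_{m\ge0}\zeta^{-m}\Theta^m1$. Taking traces finishes the proof, because $\tr Z=1$.
\end{proof}

The operator $M_m=J^{m-1}R_0$ is the linearized response of $w$, after $m$ steps, to a perturbation of $z$. The next result says that it acts entry by entry on small sets.

\begin{prop}\label{transfer}
Let $1/2\le\beta<\beta_c$, and put $g(\mu)=2\phi/(1+\phi)$ with $\zeta=2\mu-1$.
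\begin{itemize}
\item[(i)] The functions $g$ and $g/(1-g)$ are analytic on a neighbourhood of $\{|\mu|\ge1\}$. Moreover $g(1)=\tau/(1-\beta)$, and
\begin{equation}\label{posreal}
\Re[(\mu-1)g(\mu)]\ge c|\mu-1|^2\qquad(|\mu|=1).
\end{equation}
\item[(ii)] Let $\Delta_m$ multiply real parts by the coefficient of $\mu^{-m}$ in $g$, and imaginary parts by that in $g/(1-g)$. Then $\gamma_m:=\|M_m-\Delta_m\|_{\rm sp}$ satisfies $\sum_{m\ge1}m\gamma_m=o(1)$.
\end{itemize}
\end{prop}

\begin{proof}
(i) Here $0\le a<1$ and $0<\tau<\tau'$. As a function of $s$,
\[
\phi=\frac{s-\sqrt{s^2-4\tau\tau'}}{2\tau'}
\]
is $\tau$ times the Cauchy transform of the semicircle law on $\mathcal I=[-2\sqrt{\tau\tau'},2\sqrt{\tau\tau'}]$. Off $\mathcal I$ we have $|\phi|<\sqrt{\tau/\tau'}<1$. So $g$ and $g/(1-g)=2\phi/(1-\phi)$ are analytic in $s\notin\mathcal I$.

If $|\mu|\ge1$, then $|\zeta|\ge1$. In this case $s$ is real only when $\zeta$ is, and then $|s|\ge1-a=\tau+\tau'>2\sqrt{\tau\tau'}$. This proves the analyticity. At $\mu=1$ we have $\phi=\tau/\tau'$, which gives $g(1)$.

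As a function of $s$, $g$ maps the upper half-plane to the lower one, is real on $\IR\setminus\mathcal I$, and satisfies $sg\to2\tau$ at infinity. By the Nevanlinna representation, $g=\int_{\mathcal I}(s-t)^{-1}d\nu(t)$ for a positive measure $\nu$ of mass $2\tau$.

Let $|\mu|=1$, $\mu\ne1$ and $t\in\mathcal I$. Then $|s-t|\le4$. From $s-(1-a)=2(\mu-1)(1+a/\zeta)$ and $\Re\frac1{\mu-1}=-\frac12$ we get
\[
\Re\frac{s-t}{\mu-1}=2+2a\Re\frac1\zeta-\frac{1-a-t}2\ge1-a .
\]
Consequently
\[
\frac{\Re[(\mu-1)g]}{|\mu-1|^2}=\int_{\mathcal I}\Re\Big(\frac{s-t}{\mu-1}\Big)\frac{d\nu(t)}{|s-t|^2}\ge\frac{\tau(1-a)}8 .
\]

(ii) Let $U=2H-I$, so that $Uv=-\bar v$. Then $J=\frac12(I+R_0U)$ and $UR_0=\overline{R_0}U$. Hence
\[
M_m=2^{1-m}\sum_{k=1}^m\binom{m-1}{k-1}\Omega_kU^{k-1}.
\]
Replace $\Omega_k$ by $t_k$. The resulting operators have generating function $2\sum_{k\ge1}t_kU^{k-1}\zeta^{-k}$. This equals $2\phi/(1-\phi)$ on imaginary vectors and, as $\phi$ is odd, $2\phi/(1+\phi)$ on real vectors. So these operators are the $\Delta_m$.

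Since $U$ preserves supports, Proposition~\ref{words} gives $\gamma_m\le2mr^{1/7}+o(1)$ for $m\le1/r$. By Proposition~\ref{gap} and (i), also $\gamma_m\le C\rho_1^m$ for all $m$, with $\rho_1<1$ independent of $r$. Dominated convergence gives the claim.
\end{proof}

\subsection{Consequences for critical points and fixed points}

\begin{cor}\label{static}
Let $S$ be small, $y\in\IC^N$, and $\varrho=\|(\Re y)_{S^c}\|+\|(\Im Q_0y)_{S^c}\|$. Then
\begin{equation}\label{stat}
\|(Q_0y-(1-2\kappa)y)_S\|\le o(1)\|y\|+C\varrho,\qquad \|y\|\le C(\|y_S\|+\varrho).
\end{equation}
If $p^*y$ is real, the same holds with $Q$ in place of $Q_0$ throughout.
\end{cor}

\begin{proof}
The statement does not involve $\beta$, so we use Proposition~\ref{transfer} with $\beta=1/2$. Then $R_0=P_0$ and $g(1)=2\kappa$. Put $v=P_0y$ and $e=y-Hv=\Re y+HQ_0y$. Then $\|e_{S^c}\|\le\varrho$ and $v=Jv+R_0e$. Therefore $v=\sum_mM_me$, and $\|y\|\le C\|e\|$.

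Since $\sum_m\Delta_m=2\kappa(I-2\kappa H)^{-1}$, we obtain
\[
\|(v-2\kappa(I-2\kappa H)^{-1}e)_S\|\le o(1)\|y\|+C\varrho .
\]
Applying $I-2\kappa H$ gives the same bound for $(v-2\kappa y)_S$, which is the first inequality. The second follows from $\|y\|\le C(\|y_S\|+\|v_S\|+\varrho)$. If $p^*y$ is real, then $(Q_0-Q)y=pp^*y$ is real, and its restriction to $S$ has norm $o(1)\|y\|$.
\end{proof}

\begin{cor}\label{eb}
Let $z\in\cZ\cap\cB(3r)$. Then
\begin{equation}\label{errb}
\dist(z)\le C(\|Qz\|+\|b-\bo\|).
\end{equation}
If $z$ is a local minimizer of \eqref{main}, then $\max_jq_j\le1-2\kappa+o(1)$.
\end{cor}

\begin{proof}
Normalize $z$, and take $y=z-\bo$ and $S=\cX(z)$. For $j\notin S$ we have $b_j=|\bo_j+y_j|=\bo_j+\Re y_j+o(1)|y_j|$. Hence $\varrho\le\|b-\bo\|+\|Qz\|+o(1)\|y\|$. The first inequality in \eqref{stat} bounds $\|y_S\|$, and the second then gives \eqref{errb}.

Now let $z$ be a local minimizer. Fix $j$ with $b_j>0$, and let $S=\{j\}\cup\cX(z)\cup\cX(Pz)$. For $k\notin S$ we have $q_k=o(1)$ and $z_k/b_k=1+o(1)$. Let $y$ minimize $\|Q_0y\|$ among the vectors that equal $iz_j/b_j$ at $j$, vanish on $S\setminus\{j\}$, and are imaginary off $S$. Then $\varrho=0$. By \eqref{stat}, $\|y\|\le C$ and
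\[
\|Qy\|^2\le\|Q_0y\|^2=\ip y{Q_0y}_S=1-2\kappa+o(1).
\]
Multiply $y_k$ by $z_k/b_k$ for $k\notin S$. This gives a tangent vector $y'$ with $\|y'-y\|=o(1)$ and
\begin{equation}\label{test}
\|Qy'\|^2\le1-2\kappa+o(1),\qquad\sum_kq_k|y'_k|^2=q_j+o(1).
\end{equation}
Now apply \eqref{second}.
\end{proof}

\begin{prop}\label{compare}
Let $(w,z)$ and $(w',z')$ be fixed points for data $b$ and $b'$ within $r\sqrt N$ of $\bo$, with $w,w'\in\cB(r)$ normalized. Put $g_1=1-\beta'(1-2\kappa)$.
\begin{itemize}
\item[(i)] If $g_1<1/2$, then $\|z-\bo\|+\|w-\bo\|\le C\|b-\bo\|$.
\item[(ii)] If $g_1<0$, then $\|z-z'\|\le C\|b-b'\|$. If in addition $b-b'$ has at most two nonzero entries, then for every $j$,
\begin{equation}\label{site}
|(w_j-g_1z_j)-(w_j'-g_1z_j')|\le o(1)\|b-b'\| .
\end{equation}
\end{itemize}
\end{prop}

\begin{proof}
For (i), take $w'=z'=b'=\bo$ and $\vartheta=1/2$. For (ii), take $\vartheta=0$. Put $y=z-z'$, $v=w-w'=Ty$ and $\eta=b-b'$. Then $p^*y=p^*v$ is real. Write $w=|w|\odot u$ and $z=b\odot u$ with $|u|=1$, and similarly for $w',z'$. Thus $y=b'\odot(u-u')+\eta\odot u$.

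Let $S$ be any small set containing $\cX(b')\cup\cX(w)\cup\cX(w')$. Since $y-Hv=\Re y+\beta'HQy$, estimate \eqref{bulk} gives $\varrho\le o(1)\|y\|+C\|\eta_{S^c}\|$. By Corollary~\ref{static},
\begin{equation}\label{cmp}
\|(v-g_1y)_S\|\le o(1)\|y\|+C\|\eta_{S^c}\|,\qquad\|y\|\le C(\|y_S\|+\|\eta\|).
\end{equation}
In each entry,
\[
\ip{b_j'(u_j-u_j')}{v_j}=\tfrac12b_j'(|w_j|+|w_j'|)|u_j-u_j'|^2\ge\vartheta|b_j'(u_j-u_j')|^2 .
\]
Hence $\ip yv_S\ge\vartheta\|y_S\|^2-C\|\eta\|\|y\|$. With the first part of \eqref{cmp}, this yields
\[
(\vartheta-g_1)\|y_S\|^2\le o(1)\|y\|^2+C\|\eta\|\|y\| .
\]
The second part of \eqref{cmp} now gives $\|y\|\le C\|\eta\|$. To obtain \eqref{site}, include $j$ and the support of $\eta$ in $S$.
\end{proof}

\section{RAAR convergence analysis}\label{s4}

\subsection{An energy inequality}\label{s41}

We shall bound the right side of \eqref{energy} from below after summing over time. The first step concerns arbitrary sequences.

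\begin{prop}\label{diss}
Let $1/2\le\beta<\beta_c$. Let $d_k,y_k\in\IC^N$, $k\in\mathbb Z$, vanish for all but finitely many $k$, and let the sets $S_k$ be small. Put
\begin{gather*}
\Phi=\sum_k\Big(\ip{y_k}{B_0(d_k+d_{k+1})}-\ip{y_k}{d_k}_{S_k}\Big),\qquad \Sigma=\sum_k(\|d_k\|^2+\|y_k\|^2),\\
\mathcal E=\sum_k\Big(\|d_{k+1}-\beta Q_0d_k-R_0y_k\|^2+\|(y_k-Hd_k)_{S_k^c}\|^2\Big).
\end{gather*}
Then $\Phi\ge c\Sigma-C\mathcal E$.
\end{prop}

\begin{proof}
Norms of sequences are $\ell^2$ norms. Put $e_k=(y_k-Hd_k)_{S_k}$. Then $d_{k+1}=Jd_k+R_0e_k$, up to an error of norm at most $C\sqrt{\mathcal E}$. Since $\|J\|\le\rho$, the given pair $(d,y)$ is within $C\sqrt{\mathcal E}$ of the exponentially decaying pair defined by
\begin{equation}\label{ideal}
d_k=\sum_{m\ge1}M_me_{k-m},\qquad y_k=Hd_k+e_k .
\end{equation}
As $\Phi$ is a bounded quadratic form, it suffices to prove $\Phi\ge c\Sigma$ for \eqref{ideal}. For that pair $\Sigma\le C\|e\|^2$, so we must show $\Phi\ge c\|e\|^2$.

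\emph{Step 1: restriction to the sets $S_k$.} Let $L=(I-J)^{-1}=(I-T_0H)^{-1}B_0$ and $\Gamma=B_0HL$. The identity $H(I-T_0H)^{-1}=(I-HT_0)^{-1}H$ shows that $\Gamma$ is symmetric and that
\[
B_0+\Gamma R_0=B_0(I-HT_0)^{-1}=L^\top ,
\]
where $L^\top$ is the real adjoint. From $d_{k+1}-d_k=-(I-J)d_k+R_0e_k$ we get $B_0y_k=L^\top e_k-\Gamma(d_{k+1}-d_k)$. Pair this with $d_k+d_{k+1}$. The terms with $\Gamma$ telescope, so
\[
\Phi=\sum_k\Big(\ip{e_k}{Ld_k+Ld_{k+1}}-\ip{y_k}{d_k}_{S_k}\Big).
\]
The $k$th term involves only entries in $S_k$.

\emph{Step 2: decoupling.} We have $Ld_k=\sum_{m\ge1}(\sum_{j\ge m}M_j)e_{k-m}$. Define
\[
\hat d_k=\sum_{m\ge1}\Delta_me_{k-m},\qquad h_k=\sum_{m\ge1}\Big(\sum_{j\ge m}\Delta_j\Big)e_{k-m},\qquad\hat y_k=H\hat d_k+e_k .
\]
Restrict $d_k-\hat d_k$, $y_k-\hat y_k$, $Ld_k-h_k$ and $Ld_{k+1}-h_{k+1}$ to $S_k$. By Young's convolution inequality, each resulting sequence has norm at most $\|e\|\sum_mm\gamma_m=o(1)\|e\|$. Moreover, $\ip{\hat y_k}{\hat d_k}_{S_k^c}=\|(H\hat d_k)_{S_k^c}\|^2\ge0$. Therefore
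\begin{equation}\label{dec}
\Phi\ge\sum_k\Big(\ip{e_k}{h_k+h_{k+1}}-\ip{\hat y_k}{\hat d_k}\Big)-o(1)\|e\|^2 .
\end{equation}

\emph{Step 3: Parseval's identity.} The sum in \eqref{dec} splits over the $2N$ real coordinates. Let $\mathsf e(\mu)=\sum_ke_k\mu^{-k}$ and $\mathsf y(\mu)$ be the transforms of one such coordinate of $e$ and of $\hat y$. For a real part put $\Delta=g$; then $\mathsf y=\mathsf e$. For an imaginary part put $\Delta=g/(1-g)$; then $\mathsf y=\mathsf e/(1-g)$.

In both cases $\hat d$ has transform $g\mathsf y$, the sequence $h$ has transform $(\Delta(1)-\Delta(\mu))\mathsf e/(\mu-1)$, and $(\Im\Delta)|\mathsf e|^2=(\Im g)|\mathsf y|^2$. On the unit circle $(\mu+1)/(\mu-1)$ is imaginary, while $\Delta(1)$ is real. So this coordinate contributes the mean over $|\mu|=1$ of
\begin{align*}
\Re\Big[\frac{\mu+1}{\mu-1}(\Delta(1)-\Delta(\mu))\Big]|\mathsf e|^2-(\Re g)|\mathsf y|^2
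&=-\Re\Big[\frac{2\mu g}{\mu-1}\Big]|\mathsf y|^2\\
&=\frac{2\Re[(\mu-1)g]}{|\mu-1|^2}|\mathsf y|^2\ \ge\ c|\mathsf e|^2 ,
\end{align*}
by \eqref{posreal} and the boundedness of $g$. Hence $\Phi\ge(c-o(1))\|e\|^2$.
\end{proof}

\begin{prop}\label{key}
Let $0<\beta<\beta_c$ and $\|b-\bo\|\le r\sqrt N$. Suppose the RAAR iterates $w_0,\dots,w_l$ lie in $\cB(r)$. Then there is $\tilde z\in\cZ$ with $\|\tilde z-z_l\|\le C\|d_l\|$ and
\begin{equation}\label{keyineq}
f(\tilde z)+c\sum_{k=0}^l\|d_k\|^2\le f(z_0)+C\|d_0\|^2 .
\end{equation}
The constants do not depend on $l$.
\end{prop}

\begin{proof}
For $\beta<1/2$ we use a merit function, as in \cite{LP,TP}. In this case $0\prec T\preceq I$. For $z\in\cZ$ let
\[
V(w,z)=f(z)+\ip{w-Tz}{T^{-1}(w-Tz)}=\|b\|^2+\ip w{T^{-1}w}-2\ip wz .
\]
By \eqref{lin},
\[
V(w_{k+1},z_{k+1})\le V(w_{k+1},z_k)=V(w_k,z_k)-\ip{d_k}{T^{-1}(2B-I)d_k}\le V(w_k,z_k)-\|d_k\|^2 .
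\]
Also $\|d_k\|^2\le V(w_k,z_k)-f(z_k)\le C\|d_k\|^2$. This proves \eqref{keyineq} with $\tilde z=z_l$.

Now let $1/2\le\beta<\beta_c$. Applying Proposition~\ref{diss} directly would leave an error $C\|d_l\|^2$ of the wrong sign. To remove it, we append $m$ auxiliary steps in which the exceptional entries of $z$ are held fixed. The integer $m$ will be chosen in terms of $\kappa$ and $\beta$. Until then, $o(1)$ may depend on $m$, but $c$ and $C$ do not.

\emph{Step 1: the extended sequence.} Let $l'=l+m$. For $k\le l$, let $\alpha_k$ attain $\dist(w_k)$, and for $k>l$ put $\alpha_k=\alpha_l$. Set
\[
\cX_k=\cX(b)\cup\cX(\bar\alpha_kw_k)\cup\cX(\bar\alpha_kw_{k+1}),\qquad
S_k=\begin{cases}\cX_k,&0\le k\le l,\\ S_{k-1}\cup\cX_k,&l<k<l'.\end{cases}
\]
For $l\le k<l'$, redefine $z_{k+1}$ to equal $z_k$ on $S_k$ and $[w_{k+1}]_\cZ$ off $S_k$. Keep the recursion $w_{k+1}=Rz_k+\beta Qw_k$ for all $k\le l'$. Then $d_0,\dots,d_l$ are unchanged, and \eqref{lin} and \eqref{energy} remain valid.

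Iterating the entrywise bounds behind \eqref{crude} shows that $w_k,z_k,w_{k+1}$ are within $C_mr\sqrt N$ of $\alpha_k\bo$. So every $S_k$ is small, and $|\alpha_{k+1}-\alpha_k|=o(1)$. Off $S_k$, both $z_k$ and $z_{k+1}$ are given by projection. With $\tilde d_k=\bar\alpha_kd_k$ and $\tilde y_k=\bar\alpha_ky_k$, estimate \eqref{bulk} gives
\begin{equation}\label{off}
\|(\tilde y_k-H\tilde d_k)_{S_k^c}\|\le o(1)\|d_k\|\qquad(0\le k<l').
\end{equation}

\emph{Step 2: decrease of $f$.} We have $\ip{y_k}{w_{k+1}}_{S_k}\ge0$, since each entry of $z_{k+1}$ is either a projection of that of $w_{k+1}$ or equal to that of $z_k$. Thus $\ip{y_k}{w_k+w_{k+1}}_{S_k}\ge-\ip{y_k}{d_k}_{S_k}$. An entry $j\notin S_k$ contributes
\[
\frac{|w_{k+1,j}|-|w_{k,j}|}{2b_j}\,|y_{k,j}|^2=o(1)|y_{k,j}|^2
\]
to $\ip{y_k}{w_k+w_{k+1}}$. By \eqref{energy},
\begin{equation}\label{decr}
f(z_k)-f(z_{k+1})\ge\ip{y_k}{B(d_k+d_{k+1})}-\ip{y_k}{d_k}_{S_k}-o(1)\|y_k\|^2 .
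\end{equation}

\emph{Step 3: the components along $p$.} By \eqref{lin}, \eqref{flat} and \eqref{off},
\begin{equation}\label{neutral}
|p^*d_{k+1}|=|p^*y_k|\le|\Im p^*\tilde d_k|+o(1)(\|d_k\|+\|y_k\|).
\end{equation}
For $k\le l$ we have $\ip{iz_k}{Bd_k}=\ip{iz_k}{Tz_k-w_k}=0$. Since $Bp=p$ and $\|z_k-\alpha_k\bo\|\le3r\sqrt N$, it follows that $|\Im p^*\tilde d_k|=o(1)\|d_k\|$ for $k\le l$.

For $k\ge l$ we have $\|\tilde y_k-H_{S_k}\tilde d_k\|=o(1)\|d_k\|$. So $\|y_k\|\le2\|d_k\|$ and $\|d_{k+1}\|\le3\|d_k\|$. Induction in \eqref{neutral} then gives $|p^*d_{k+1}|=|p^*y_k|=o(1)\|d_l\|$ for $l\le k<l'$. Hence, for $l<k<l'$,
\[
\|\tilde d_{k+1}-(\beta Q_0+R_0H_{S_k})\tilde d_k\|=o(1)\|d_l\| .
\]
Proposition~\ref{gap} now yields
\begin{equation}\label{end}
\|d_{l'}\|\le(3\rho^{m-1}+o(1))\|d_l\| .
\end{equation}

\emph{Step 4: summation.} Apply Proposition~\ref{diss} to $\tilde d_0,\dots,\tilde d_{l'}$ and $\tilde y_0,\dots,\tilde y_{l'-1}$, extended by zero, with all remaining $S_k$ empty. Step 3 gives
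\[
\sum_{0\le k<l'}\big(|p^*y_k|^2+|p^*d_{k+1}|^2\big)=o(1)\Sigma .
\]
Recall that $Q_0-Q=pp^*$ and $|\alpha_{k+1}-\alpha_k|=o(1)$. So \eqref{lin} and \eqref{off} give $\mathcal E\le C\|d_0\|^2+C\|d_{l'}\|^2+o(1)\Sigma$, and \eqref{decr} gives $f(z_0)-f(z_{l'})\ge\Phi-o(1)\Sigma$. Therefore
\[
f(z_0)-f(z_{l'})\ge(c-o(1))\Sigma-C\|d_0\|^2-C\|d_{l'}\|^2 .
\]
Choose $m$ with $9C\rho^{2m-2}\le c/4$, and then take $r$ small. By \eqref{end}, the last term is absorbed into $c\Sigma$. This proves \eqref{keyineq} with $\tilde z=z_{l'}$, and $\|\tilde z-z_l\|\le3^m\|d_l\|$.
\end{proof}

\subsection{Convergence below the threshold}

\begin{theorem}\label{below}
Let $n/N\to\kappa\in(0,1/2)$ and $0<\beta<\beta_c$. There are $\epsilon,C>0$, depending only on $\kappa$ and $\beta$, such that with probability tending to one the following hold for all $b\ge0$ with $\|b-\bo\|\le\epsilon\sqrt N$.
\begin{itemize}
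\item[(i)] Every RAAR sequence with $w_0\in\cB(\epsilon)$ has $\sum_k\|w_{k+1}-w_k\|<\infty$, converges to a fixed point $w_\infty$, and satisfies
\begin{equation}\label{trap}
\dist(w_k)\le C(\dist(w_0)+\|b-\bo\|)\quad\text{for all }k .
\end{equation}
If also $\beta>1/(3-4\kappa)$, then $\dist(w_\infty)\le C\|b-\bo\|$.
\item[(ii)] For every local minimizer $z_*\in\cB(\epsilon)$ of \eqref{main}, $w_*=Tz_*$ is a Lyapunov stable fixed point. Every RAAR sequence started close enough to $w_*$ converges to $Tz_\infty$, where $z_\infty$ is a local minimizer with $f(z_\infty)=f(z_*)$. If $z_*$ is strict, then $z_\infty=\alpha z_*$ with $|\alpha|=1$, and the convergence is linear.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $r$ so small that the preceding results hold. We use the {\L}ojasiewicz inequality for the analytic function $f$ on the compact manifold $\cZ$ (see \cite{AMA}). For each value $f_*$ there are $\theta\in[1/2,1)$ and $C'$ such that $|f(z)-f_*|^\theta\le C'\|\nabla_\cZ f(z)\|$ whenever $f(z)$ is close to $f_*$. Constants denoted $C'$ may depend on $G$, $b$ and $f_*$.

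We also use the following consequence of the concavity of $t^{1-\theta}$. If $\Sigma_k=\sum_{j=k}^l\|d_j\|^2$, with $l\le\infty$, then
\begin{equation}\label{length}
\Sigma_k^\theta\le C'\|d_k\|\quad\Longrightarrow\quad\|d_k\|\le\frac{C'}{1-\theta}\big(\Sigma_k^{1-\theta}-\Sigma_{k+1}^{1-\theta}\big).
\end{equation}

(i) Put $\delta=\dist(w_0)+\|b-\bo\|\le2\epsilon\sqrt N$. By \eqref{crude}, $\|Qz_0\|+\|d_0\|\le C\delta$. Suppose that $w_0,\dots,w_l\in\cB(r)$. Proposition~\ref{key} gives $\|Qz_l\|+\|d_l\|\le C\delta$. By \eqref{errb} and \eqref{lin}, $\dist(w_l)\le C\delta$. If $\epsilon$ is small compared with $r$, then \eqref{crude} gives $w_{l+1}\in\cB(r)$. This proves \eqref{trap} by induction, and \eqref{keyineq} gives $\sum_k\|d_k\|^2<\infty$.

Apply Proposition~\ref{key} to $w_k,\dots,w_l$ and let $l\to\infty$. Since $d_l\to0$,
\[
\limsup_{l\to\infty}f(z_l)+c\sum_{j\ge k}\|d_j\|^2\le f(z_k)+C\|d_k\|^2 .
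\]
Taking the lower limit in $k$ shows that $f(z_k)$ converges to some $f_*$. By the {\L}ojasiewicz inequality and \eqref{grad}, the hypothesis of \eqref{length} holds for all large $k$, with $l=\infty$. So the sequence has finite length and converges to a fixed point. The last assertion is Proposition~\ref{compare}(i), because $g_1<1/2$ is equivalent to $\beta>1/(3-4\kappa)$.

(ii) We have $\beta'(1-2\kappa)<1$, so Corollary~\ref{eb} gives $\beta'\max_jq_j<1$. Thus $w_*$ is a fixed point with no zero entry on the support of $b$. Near $w_*$, both $z_k$ and $d_k$ are continuous functions of $w_k$. Also $w_*\in\cB(r/2)$ for small $\epsilon$.

Put $f_*=f(z_*)$. Choose an open neighbourhood of $z_*$ in $\cZ$ on which $f\ge f_*$ and the {\L}ojasiewicz inequality holds. Let $\mathcal V\subset\cB(r)$ be a closed ball about $w_*$, so small that $z_l$ and the point $\tilde z$ of Proposition~\ref{key} lie in that neighbourhood whenever $w_l\in\mathcal V$. If $w_0,\dots,w_l\in\mathcal V$, then for each $k\le l$,
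\[
c\Sigma_k\le f(z_k)-f_*+C\|d_k\|^2\le C'\|d_k\|^{1/\theta}.
\]
By \eqref{length}, $\sum_{k\le l}\|d_k\|\le C'\|d_0\|^{(1-\theta)/\theta}$. This bound is independent of $l$ and tends to zero as $w_0\to w_*$. So a sequence started close to $w_*$ never leaves $\mathcal V$, stays close to $w_*$, and converges.

The limit $z_\infty$ is critical, so $f(z_\infty)=f_*$ by the {\L}ojasiewicz inequality. It is therefore a local minimizer. If $z_*$ is strict, the only nearby minimizers are the $\alpha z_*$, and one may take $\theta=1/2$. Then $\Sigma_k\le C'(\Sigma_k-\Sigma_{k+1})$ with $l=\infty$, which gives linear convergence.
\end{proof}

\subsection{Loss of fixed points above the threshold}

We consider two noise models of level $\sigma=\sigma_N\le1$. Under \emph{Gaussian noise}, $b=|Gx_0+\sigma\xi|$, where $\xi$ is an independent standard complex Gaussian vector. Under \emph{Poisson noise}, given $G$, the numbers $b_j^2/\sigma^2$ are independent Poisson variables with means $(\bo_j)^2/\sigma^2$.

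\begin{theorem}\label{above}
Let $n/N\to\kappa\in(0,1/2)$ and $\beta_c<\beta<1$. There is $\epsilon=\epsilon(\kappa,\beta)>0$ with the following property. Under either noise model, if $\sigma\le\epsilon$ and $N\sigma^2\to\infty$, then with probability tending to one RAAR has no fixed point in $\cB(\epsilon)$. In particular, no RAAR sequence, whatever its initial point, converges to a point of $\cB(\epsilon)$.
\end{theorem}

\begin{proof}
Here $g_1<0$. Fix $r$ so small that Proposition~\ref{compare} holds and the factor $o(1)$ in \eqref{site} is at most $|g_1|/4$. Put $\epsilon=r/4$.

\emph{Step 1: a weak measurement with large noise.} In both models $(\bo,b)$ is independent of $G'$. The variables $(b_j-\bo_j)^2/\sigma^2$ are independent, with means at most $1$ and second moments at most $4$. For a Poisson variable $X$ of mean $t$, this follows from $|\sqrt X-\sqrt t|^2\le\min(|X-t|,|X-t|^2/t)$. So $\|b-\bo\|\le2\sigma\sqrt N$ with probability tending to one.

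Fix a large number $\Lambda$. Each index independently satisfies
\begin{equation}\label{dark}
\sigma/2\le\bo_j\le\sigma,\qquad b_j\ge\Lambda\sigma
\end{equation}
with probability at least $c_\Lambda\sigma^2$. So such an index exists with probability tending to one. Let $j$ be the first one, and put $j=1$ if there is none.

\emph{Step 2: resampling one row.} Let $G_1=G$. Obtain $G_2$ by replacing row $j$ of $G'$ with an independent Gaussian row. Let $E_k$ be the event that RAAR for $(G_k,b)$ has a fixed point in $\cB(\epsilon)$. Given $\bo$, $b$ and the other rows, $E_1$ and $E_2$ are independent and equally likely. By Jensen's inequality,
\begin{equation}\label{jensen}
\IP(E_1)^2\le\IP(E_1\cap E_2).
\end{equation}

Let $\hat G$ be $G_1$ with row $j$ of $G_2$ appended as row $N+1$. Its first column is $(\bo,\bo_j)$, and its other columns are Gaussian and independent of the first. Section~\ref{s3} used only this independence and \eqref{flat}, which still holds with probability tending to one. So its results apply to $G_1$, $G_2$ and $\hat G$. Below we discard the events, of probability tending to zero, on which they, (F1) or Step 1 fail.

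\emph{Step 3: two fixed points for $\hat G$.} On $E_1$, the normalized fixed point $(w,z)$ in $\cB(\epsilon)$ is unique by Proposition~\ref{compare}(ii). It is thus a function of $(G_1,b)$. Write $Pz=G_1x$. Proposition~\ref{compare}(i) and (F1) give $\|x-x_0\|\le C\sigma$.

Given $(G_1,b)$, the number $\omega=(\hat Gx)_{N+1}$ is complex Gaussian, with mean $\bo_jx_1$ and variance at most $\|x-x_0\|^2$. So, outside an event of probability at most $e^{-\Lambda}$,
\begin{equation}\label{omega}
|\omega|\le C\sigma\sqrt\Lambda\le Cb_j/\sqrt\Lambda .
\end{equation}
Put $\hat z=(z,\omega)$ and $\hat w=(w,\omega)$. The residual $\hat z-\hat Gx=(Qz,0)$ is orthogonal to the range of $\hat G$. Hence $(\hat w,\hat z)$ is a fixed point for $\hat G$ with data $\hat b=(b,|\omega|)$.

On $E_2$, do the same with the roles of rows $j$ and $N+1$ exchanged. This gives a fixed point $(\hat w',\hat z')$ for $\hat G$ with $\hat w_j'=\hat z_j'=\omega'$, where $\omega'$ satisfies \eqref{omega} outside another event of probability at most $e^{-\Lambda}$. Its data $\hat b'$ have the entry $|\omega'|$ at $j$ and $b_j$ at $N+1$, and agree with $\hat b$ elsewhere.

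\emph{Step 4: contradiction.} For large $\Lambda$ we have $\|\hat b-\hat b'\|\le2b_j$. For large $N$, both fixed points and both data vectors lie within the radius required by Proposition~\ref{compare}. Normalize the two fixed points. Since $\hat w_j$ is a nonnegative multiple of $\hat z_j$, we have $|\hat w_j-g_1\hat z_j|\ge|g_1|b_j$. So \eqref{site} gives
\[
|g_1|b_j\le(1+|g_1|)|\omega'|+\tfrac12|g_1|b_j\le Cb_j/\sqrt\Lambda+\tfrac12|g_1|b_j .
\]
This is false for large $\Lambda$. Hence $\limsup_N\IP(E_1\cap E_2)\le2e^{-\Lambda}$. As $\Lambda$ is arbitrary, \eqref{jensen} gives $\IP(E_1)\to0$.
\end{proof}

Under large oversampling, both sides of the threshold can be seen from a ball of absolute relative radius. The contraction estimate used for this is of the type proved in \cite{W} for alternating projections.

\begin{cor}\label{wide}
There are absolute constants $\kappa_0,a_0,r_0>0$ with the following property. Let $\kappa\le\kappa_0$, $|2\beta-1|\le a_0$ and $\beta\ne\beta_c$. Assume either noise model, with $N\sigma^2\to\infty$ and $\sigma$ small in terms of $\kappa$ and $\beta$. With probability tending to one, every RAAR sequence with $w_0\in\cB(r_0)$ satisfies $\limsup_k\dist(w_k)\le C\sigma\sqrt N$. All these sequences converge if $\beta<\beta_c$, and none converges if $\beta>\beta_c$.
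\end{cor}

\begin{proof}
For $\kappa\le1/4$ and $|a|\le1/3$, the constant $\rho$ in Proposition~\ref{gap} can be taken absolute. Proposition~\ref{words}, with $m=1$ and $\beta=1/2$, gives $\|Pe\|^2\le(\kappa+o(1))\|e\|^2$ for $e$ with small support. Its proof shows that this $o(1)$ does not depend on $\kappa$.

Let $w_k\in\cB(r)$ be normalized. Write $v=w_k-\bo$, $z_k=b\odot u$ and $e=\bo\odot(u-1)-Hv$, where $u$ is the phase vector of $w_k$. Then
\[
w_{k+1}-\bo=(\beta Q+RH)v+Re+R((b-\bo)\odot u).
\]
Since $p^*Hv=0$, the computation in Proposition~\ref{gap} bounds the first term by $\rho\|v\|$. We have $\|e\|\le3\|v\|$, and $e$ has norm $o(1)\|v\|$ off $\cX(w_k)$. Hence $\|Re\|\le(3\sqrt\kappa+3|a|+o(1))\|v\|$. For small absolute $\kappa_0,a_0,r_0$ we obtain
\[
\dist(w_{k+1})\le\tfrac12(1+\rho)\dist(w_k)+\|b-\bo\|\qquad\text{for }w_k\in\cB(r_0).
\]
This gives the bound on the upper limit. For small $\sigma$, the sequence eventually stays in the ball $\cB(\epsilon)$ of Theorem~\ref{below} or Theorem~\ref{above}, and that theorem applies.
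\end{proof}

\begin{rem}\label{fails}
Assume Gaussian noise with $N\sigma^2\to\infty$, and let $\sigma$ and $\epsilon$ be small in terms of $\kappa$. Apply Theorem~\ref{above} with $1/\beta'=\frac34(1-2\kappa)$. By \eqref{pen}, with probability tending to one every local minimizer $z\in\cB(\epsilon)$ has an index with $q_j>\frac34(1-2\kappa)$.

Take $y$ and $y'$ from the proof of Corollary~\ref{eb} for this index. Since $\Im Q_0y$ is supported on $S$, we have $\Im p^*y=\Im p^*Q_0y=o(1)$. So the component of $y'$ along $iz$ has norm $o(1)$. Removing it preserves \eqref{test}, because $\|q\odot z\|\le\|z\|$. The resulting vector violates \eqref{chen} for every $\beta\in(0,1)$. Thus local minimality does not supply a parameter satisfying \eqref{chen}, although by Theorem~\ref{below} these minimizers are stable for any fixed $\beta<\beta_c$ once $\sigma$ and $\epsilon$ are small.
\end{rem}

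\section{Conclusion and outlook}

For complex Gaussian measurements with small noise, RAAR converges near the signal when the limiting normalized trace of $I-2\beta Q$ is positive, and has no fixed point there when it is negative. This supports the practice in \cite{Chen} of lowering $\beta$ at the end of a run, and shows that in this model it suffices to lower it below $N/(2(N-n))$.

We have not treated $\beta=\beta_c$, and Theorem~\ref{below}(i) gives no uniform linear rate. For coded diffraction patterns we obtain only Proposition~\ref{general}. Neighbouring measurements in an oversampled pattern are correlated, so the threshold there may differ from \eqref{bc}.

\end{document}
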